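\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{D_{q,\omega}}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\val}{val}

\title{Differential independence of anharmonic extremals\\
in the Hahn quantum variational calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scalar Hahn variational problems whose Lagrangian is a weight times the sum of a quadratic kinetic term and a potential. The potential is polynomial of degree at least three in the state, is rational in time, and may depend on the free end-points. The ratio of consecutive values of the weight is a rational function of time. For every $q\in\,]0,1[$ we prove that either the meromorphic interpolant of an extremal is rational, or else this interpolant, its Hahn derivative and all their ordinary derivatives are algebraically independent. The independence holds over the field obtained by repeatedly solving algebraic differential equations, linear Hahn difference equations and first-order algebraic Hahn difference equations. We also determine exactly when several non-rational extremals, with the same Hahn operator, are dependent. As a further application, the stable and unstable manifolds of saddle points of complex H\'enon maps satisfy no algebraic differential equation.

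\medskip
\noindent\textbf{Keywords:} Hahn's difference operator; calculus of variations; Euler--Lagrange equation; free end-points; differential transcendence; H\'enon maps.

\noindent\textbf{AMS Subject Classification:} 39A13, 49K05, 12H05, 12H10, 37F80.
\end{abstract}

\section{Introduction}

In the classical calculus of variations, the extremals of
\[
\int_a^b\Big(\tfrac12\,y'(t)^2+U(t,y(t))\Big)\,dt
\]
are the solutions of $y''=\partial_2U(t,y)$. Polynomial potentials produce some of the best known special functions. Cubic and quartic potentials independent of $t$ give elliptic functions, and $U=2y^3+ty$ gives the first Painlev\'e transcendent. The boundary or transversality conditions then select the constants of integration.

The Hahn quantum variational calculus, introduced by Malinowska and Torres \cite{MT}, replaces $y'$ by the operator \cite{Hahn}
\[
\D[y](t)=\frac{y(qt+\omega)-y(t)}{(q-1)t+\omega}.
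\]
Malinowska and Martins \cite{MM} allowed the Lagrangian to depend on the free end-points $y(a)$ and $y(b)$, and found the corresponding natural boundary conditions. The minimizers computed in \cite{MM} are polynomials. For a model of economic adjustment, the authors leave the solution of the Euler--Lagrange equation as an open question and suggest a numerical method. They also discuss the choice between continuous and discrete time. Both points lead one to ask what kind of functions quantum extremals are. Can they be written with classical or quantum special functions? Can a continuous-time model reproduce them? Does the solution for some end-point data help in expressing the solution for other data?

For a quadratic potential the Euler--Lagrange equation is linear, and there is a mature theory. It begins with H\"older's theorem on the Gamma function \cite{Holder} and includes the Galois theory of Hardouin and Singer \cite{HS}. Adamczewski, Dreyfus and Hardouin \cite{ADH} proved that a power series solution of a linear $q$-difference equation with rational coefficients is rational or satisfies no algebraic differential equation. For nonlinear equations of the first order we mention Ritt's theorem on Poincar\'e functions \cite{Ritt} (see also \cite{DVF}) and the work of Nishioka on Riccati equations \cite{NiR}. In the second order, irreducibility theorems and Galois groupoids are available for discrete Painlev\'e equations (see \cite{CD} and the references there). A potential of degree at least three leads to a different kind of second-order equation, namely a non-autonomous H\'enon recurrence.

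The purpose of this paper is to answer the three questions for the scalar Lagrangians
\[
w(t)\Big(\tfrac12\big(\D[y](t)\big)^2+U\big(t,y(qt+\omega),y(a),y(b)\big)\Big),
\]
where $U$ is polynomial of degree at least three in its second argument, and both $U$ and $w(t)/w(qt+\omega)$ are rational in $t$. Every extremal is the restriction of a unique meromorphic function $\hat y$. Let $\CF$ be the field of Laurent series at $\omega/(1-q)$ that can be reached from the rational functions by repeatedly solving algebraic differential equations, linear Hahn difference equations and first-order algebraic Hahn difference equations. We prove the following for every $q\in\,]0,1[$.
\begin{enumerate}
\item Once the values $y(a)$, $y(b)$ are inserted in $U$, the Euler--Lagrange equation has only finitely many rational solutions.
\item If $\hat y$ is not rational, then $\hat y$, $\D[\hat y]$ and all their ordinary derivatives are algebraically independent over $\CF$. In particular $\hat y\notin\CF$, and $\hat y$ satisfies no algebraic differential equation.
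\item Any finite number of such non-rational extremals are jointly independent in this sense, unless two of them differ only by an iterate of $t\mapsto qt+\omega$ and an affine change of the state with rational coefficients.
\end{enumerate}

The main step is Lemma~\ref{lem:key}, which says that a H\'enon recurrence has no invariant hypersurface in the space of jets of any order. For autonomous H\'enon maps, the closest earlier results that we know concern orders zero and one: there is no invariant algebraic curve (Bedford and Smillie \cite{BS}) and no invariant algebraic foliation (Brunella \cite{Br}). We also borrow several known ideas. The use of a relation of minimal order goes back to \cite{Holder}. The compatibility equation \eqref{eq:conn} is the one familiar from \cite{HS}. The towers defining $\CF$ are modelled on those of \cite{NiD}. Lemma~\ref{lem:linear} is a function field version of the height argument of \cite{Sil}, and the axis of a H\'enon map in a tree is used as in \cite{Lamy}.

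Section~\ref{sec:prelim} contains the definitions and the results that we quote. In Section~\ref{sec:main} we construct the interpolant and prove the three statements above (Proposition~\ref{prop:rational}, Theorem~\ref{thm:one} and Theorem~\ref{thm:several}). In Section~\ref{sec:ex} we treat a penalized problem, the adjustment model and H\'enon maps, and we show that a mixed term in the Lagrangian can destroy the conclusion. Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

Fix $q\in\,]0,1[$ and $\omega\in\R$, and put
\[
\sigma(t)=qt+\omega,\qquad \omega_0=\frac{\omega}{1-q},\qquad x=t-\omega_0,\qquad h=t-\sigma(t)=(1-q)x .
\]
We regard a function of $t$ also as a function of $x$, so that $\sigma$ becomes $x\mapsto qx$. For $t\ne\omega_0$ we have $\D[f]=(f-f\circ\sigma)/h$, and $\D[f](\omega_0)=f'(\omega_0)$. Let $a<b$, and let $I$ be an interval containing $a$, $b$ and $\omega_0$. The $q,\omega$-interval and the Jackson--N\"orlund integral are
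\[
[a,b]_{q,\omega}=\{\sigma^k(a),\sigma^k(b):k\ge0\}\cup\{\omega_0\},\qquad
\int_a^b f\,d_{q,\omega}t=\sum_{k\ge0}\Big((hf)(\sigma^k(b))-(hf)(\sigma^k(a))\Big).
\]
If $a\le\omega_0\le b$, the integral is the sum of $|h(t)|f(t)$ over $[a,b]_{q,\omega}\setminus\{\omega_0\}$. As in \cite{MM}, $\mathcal Y^1$ is the space of functions $y$ such that $y$ and $\D[y]$ are bounded on $[a,b]$ and continuous at $\omega_0$, with the norm $\|y\|_\infty+\|\D[y]\|_\infty$.

The field $\C((x))$ of formal Laurent series carries the commuting operators
\[
\tau f(x)=f(qx),\qquad \theta f(x)=xf'(x).
\]
We identify a function meromorphic at $\omega_0$ with its expansion. A subfield $K$ of $\C((x))$ is called \emph{stable} if $\C(x)\subset K$, $\tau K=K$ and $\theta K\subset K$. Elements $f_1,\dots,f_m$ are \emph{differentially independent} over $K$ if the $\theta^jf_i$, $j\ge0$, are algebraically independent over $K$. Replacing $\theta$ by $d/dt$ gives the same notion. For the basic properties of differential transcendence degree and of Wronskians we refer to \cite{Kolchin}.

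\begin{definition}
\label{def:closed}
Let $K$ be a stable field and let $K'$ be the smallest stable field containing $K$ and an element $f\in\C((x))$. We call $K\subset K'$ a \emph{step} if $f$ satisfies a nontrivial equation with coefficients in $K$ of one of the following types:
\begin{enumerate}
\item[(a)] a polynomial equation in $f,\theta f,\dots,\theta^kf$, with $k\ge0$;
\item[(b)] a linear, possibly inhomogeneous, equation in $f,\tau f,\dots,\tau^kf$;
\item[(c)] a polynomial equation in $f$ and $\tau f$.
\end{enumerate}
A series has a \emph{closed form} if it lies in a field obtained from $\C(x)$ by finitely many steps. The set of these series is denoted by $\CF$.
\end{definition}

\begin{remark}
Since $\D=h^{-1}(1-\tau)$, we may replace $\tau$ by $\D$ in (b) and (c). Towers of steps can be concatenated, so $\CF$ is a stable field. By (a), it is algebraically closed in $\C((x))$. It contains the elementary, elliptic, hypergeometric and Painlev\'e functions that are meromorphic at $\omega_0$. It also contains the $q,\omega$-exponential and the basic hypergeometric series in $x$, and it is closed under Jackson--N\"orlund integration of power series.
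\end{remark}

We quote three results. In what follows, a \emph{prime} of a polynomial ring over $K$ is an irreducible element, taken up to a factor in $K^*$. The first result combines purity of the branch locus with the simple connectedness of affine space in characteristic zero.

\begin{theorem}[\cite{SGA}]
\label{thm:purity}
Let $B$ be a polynomial ring in finitely many variables over a field $K$ of characteristic zero. A finite extension of $\Frac B$ that is unramified at every prime of $B$ is generated over $\Frac B$ by elements algebraic over $K$.
\end{theorem}

The second is the Jung--van der Kulk theorem, expressed through the tree of an amalgamated product. Angle brackets denote linear span over $K$.

\begin{theorem}[\cite{vdK,Serre}; cf.\ \cite{Lamy}]
\label{thm:tree}
Let $B$ be a polynomial ring in two variables over a field $K$. Consider the graph whose vertices are the subspaces $\langle1,f\rangle$ and $\langle1,f,g\rangle$, where $K[f,g]=B$, and whose edges are the inclusions between them. This graph is a tree.
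\end{theorem}

The third is used only in Example~\ref{ex:adjust}.

\begin{theorem}[{\cite[Theorem 1.2]{ADH}}]
\label{thm:ADH}
If $f\in\C((x))$ satisfies equations of both types (a) and (b) over $\C(x)$, then $f\in\C(x)$.
\end{theorem}

We also need the following standard fact.

\begin{lemma}
\label{lem:finite}
If $E\subset\C((x))$ is a finite extension of $\C(x)$ and $\tau E=E$, then $E=\C(x)$.
\end{lemma}

\begin{proof}
The branch points of $E$ in $\C^*$ form a finite set invariant under multiplication by $q$, so there are none. Hence $E=\C(x^{1/n})$ for some $n$, and $E\subset\C((x))$ forces $n=1$.
\end{proof}

\section{Main results}
\label{sec:main}

We consider the problem
\begin{equation}
\label{eq:P}
\mathcal L[y]=\int_a^b w(t)\Big(\tfrac12\big(\D[y](t)\big)^2+U\big(t,y(\sigma(t)),y(a),y(b)\big)\Big)\,d_{q,\omega}t\longrightarrow\mathrm{extr},
\end{equation}
where each end-point may be fixed or free. The hypotheses are the following.
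\begin{enumerate}
\item[(H1)] For all $\xi_0,\xi_1\in\R$, the function $U(t,u,\xi_0,\xi_1)$ is a polynomial in $u$ whose coefficients are real rational functions of $t$ without poles in $I$.
\item[(H2)] The weight $w$ is positive and continuous on $I$, and $\kappa=w/(w\circ\sigma)$ is a rational function.
\end{enumerate}
No regularity in $\xi_0,\xi_1$ is required. Note that $\kappa(\omega_0)=1$.

\begin{definition}
A function $y:[a,b]_{q,\omega}\to\R$ is an \emph{extremal} of \eqref{eq:P} if it is continuous at $\omega_0$, $\D[y]$ has a finite limit at $\omega_0$, and
\begin{equation}
\label{eq:EL}
\D\big[w\,\D[y]\big](t)=w(t)\,V\big(t,y(\sigma(t))\big),\qquad V(t,u):=\partial_2U\big(t,u,y(a),y(b)\big),
\end{equation}
at all points of $[a,b]_{q,\omega}$ other than $\omega_0$. The extremal is \emph{anharmonic} if $U(t,u,y(a),y(b))$ has degree at least three in $u$.
\end{definition}

\begin{remark}
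\label{rem:EL}
Equation \eqref{eq:EL} is the Euler--Lagrange equation of \cite{MM}. If $a\le\omega_0\le b$, every local extremizer in $\mathcal Y^1$ restricts to an extremal. Indeed, varying $y$ at the single point $\sigma(t)$ changes two terms of the sum defining $\mathcal L$, and the vanishing of the derivative is \eqref{eq:EL}. The results below concern all extremals. They therefore apply under fixed, natural or generalized boundary conditions alike.
\end{remark}

\subsection{Analytic interpolation of extremals}

\begin{proposition}
\label{prop:interp}
Under (H1)--(H2), every extremal $y$ is the restriction of a unique meromorphic function $\hat y$ on $\C$. It is holomorphic on $I$ and satisfies
\begin{equation}
\label{eq:henon}
\tau^2\hat y+q\kappa\,\hat y=P(\tau\hat y),\qquad P(u):=(1+q\kappa)u+q\kappa h^2\,V(t,u).
\end{equation}
If $w=1$ and $V$ is polynomial in $t$, then $\hat y$ is entire.
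\end{proposition}

\begin{proof}
With $v=\D[y]$, equation \eqref{eq:EL} is equivalent to
\[
v(x)=\kappa^{-1}v(qx)+h\,V(t,y(qx)),\qquad y(x)=y(qx)+h\,v(x).
\]
Since $\kappa=1$ at $x=0$, the pair $Z=(y,v)$ satisfies
\begin{equation}
\label{eq:Z}
Z(x)=Z(qx)+x\,\Psi(x,Z(qx)),
\end{equation}
where $\Psi$ is polynomial in $Z$, with rational coefficients having no poles on $I$. Let $Z_0$ be the limit of $Z$ at $x=0$. By telescoping, $Z$ is a fixed point of
\[
Z\longmapsto Z_0+\sum_{j\ge0}q^jx\,\Psi\big(q^jx,Z(q^{j+1}x)\big).
\]
For small $\rho$, this map is a contraction of the closed unit ball centred at $Z_0$ in the supremum norm. This holds both for holomorphic functions on $|x|<\rho$ and for functions on the part of $[a,b]_{q,\omega}$ where $|x|<\rho$. So the holomorphic fixed point restricts to $Z$ near $\omega_0$.

Equation \eqref{eq:Z} continues this fixed point meromorphically to $\C$, without poles on $I$, and carries the agreement to all of $[a,b]_{q,\omega}$. No poles appear if $\Psi$ is a polynomial. Eliminating $v$ gives \eqref{eq:henon}. Uniqueness holds because $[a,b]_{q,\omega}$ accumulates at $\omega_0$.
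\end{proof}

We call $\hat y$ the \emph{interpolant} of $y$.

\begin{proposition}[Rational solutions]
\label{prop:rational}
Assume (H1)--(H2). For a fixed $V$ of degree $d\ge2$ in $u$, equation \eqref{eq:henon} has only finitely many rational solutions. If, in addition, $w=1$ and $V$ does not depend on $t$, then every rational interpolant is a constant root of $V$.
\end{proposition}

\begin{proof}
Let $f$ be a rational solution, and consider an orbit of $x\mapsto qx$ in $\C^*$ that contains poles of $f$. Let $c$ and $c'$ be the poles of smallest and largest modulus in this orbit. By \eqref{eq:henon}, each of the points $c$ and $c'/q^2$ is a zero or pole of $\kappa$, or a pole of a coefficient of $P$. Thus the poles of $f$ lie in a finite set independent of $f$.

Let $p$ be the largest order of a pole of $f$ on the Riemann sphere, and take a point where $\tau f$ has a pole of order $p$. There the leading term of $P(\tau f)$ has a pole of order at least $dp-C$, while every other term of \eqref{eq:henon} has a pole of order at most $(d-1)p+C$. Here $C$ depends only on the equation. Hence $p\le2C$.

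The rational solutions therefore form an algebraic subset of a finite-dimensional complex vector space. If this set were unbounded, we could divide \eqref{eq:henon} by $\|f\|^d$ and pass to a limit, obtaining $f_*\neq0$ with $(\tau f_*)^d=0$. So it is bounded, and a bounded complex algebraic set is finite.

In the last case of the statement a rational interpolant is a polynomial. Comparing degrees in $\D^2[\hat y]=V(\tau\hat y)$ shows that it is a constant root of $V$.
\end{proof}

\subsection{H\'enon chains}

The algebraic arguments below, like Definition~\ref{def:closed} and Lemma~\ref{lem:finite}, need only that $q\in\C^*$ is not a root of unity. We allow several recurrences to alternate, which will be needed for Corollary~\ref{cor:henon}.

\begin{definition}
Let $K$ be a stable field and $\ell\ge1$. For $n\in\Z$, let $\delta_n\in K^*$, and let $P_n\in K[u]$ have degree $d_n\ge2$ and leading coefficient $c_n$. Assume that $\delta_{n+\ell}=\tau\delta_n$ and that $P_{n+\ell}$ is obtained by applying $\tau$ to the coefficients of $P_n$. A \emph{chain over} $K$ is a sequence $(y_n)_{n\in\Z}$ in $\C((x))$ such that, for some such data,
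\begin{equation}
\label{eq:chain}
y_{n+1}+\delta_ny_{n-1}=P_n(y_n),\qquad \tau y_n=y_{n+\ell}.
\end{equation}
\end{definition}

By \eqref{eq:henon}, an anharmonic extremal gives the chain $y_n=\tau^n\hat y$ over $\C(x)$, with $\ell=1$.

For any chain, the ring $K[y_n,y_{n+1}]$ does not depend on $n$. We call a chain algebraic over a field, or rational, if all its terms are. It is \emph{centred} if the coefficient $c_n'$ of $u^{d_n-1}$ in $P_n$ is zero for every $n$. Replacing $y_n$ by $y_n+c'_n/(d_nc_n)$ turns any chain into a centred one.

\begin{lemma}
\label{lem:growth}
Let $\val$ be a real valuation on a field containing a chain, trivial on a subfield containing the $\delta_n$ and the coefficients of the $P_n$. If the numbers $\val(y_n)$ are bounded below, then they are all nonnegative.
\end{lemma}

\begin{proof}
If $\val(y_n)<0$, then \eqref{eq:chain} gives
$\min\{\val(y_{n-1}),\val(y_{n+1})\}\le d_n\val(y_n)\le2\val(y_n)$.
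Repeating this argument contradicts the lower bound.
\end{proof}

We now introduce the universal solution of \eqref{eq:chain}. Let $A$ be the polynomial ring over $K$ in the indeterminates $\theta^ju_0,\theta^ju_1$, $j\ge0$, with the obvious extension of the derivation $\theta$. Let $A_k$ be the subring generated over $K$ by the indeterminates with $j\le k$, and put $A_{-1}=K$. Define $u_n\in A_0$ for all $n$ by
\[
u_{n+1}+\delta_nu_{n-1}=P_n(u_n).
\]
This substitution is invertible. Hence, for every $n$, the derivatives of $u_n$ and $u_{n+1}$ of order at most $k$ freely generate $A_k$. Consequently $\tau$ extends to an automorphism of $A$ that commutes with $\theta$, preserves each $A_k$, and satisfies $\tau u_n=u_{n+\ell}$.

\begin{lemma}
\label{lem:key}
If $g\in A$ and $\tau g\in K^*g$, then $g\in K$. Consequently, $\tau$ permutes no nonempty finite set of primes of $A$.
\end{lemma}

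\begin{proof}
The second assertion follows from the first by taking the product of the primes. For the first, let $g\neq0$. By the degree in $u_n$ we always mean the total degree in $u_n,\theta u_n,\theta^2u_n,\dots$.

\emph{Step 1: weighted degrees.} Expand $g$ in the derivatives of $u_n$ and $u_{n+1}$. Let $\Sigma_n$ be the set of bidegrees $(i,j)$ in $(u_n,u_{n+1})$ that occur. The hypothesis gives $\Sigma_{n+\ell}=\Sigma_n$.

For a fixed $n$, give weight $1$ to $u_n$ and its derivatives, and weight $d_n$ to $u_{n\pm1}$ and their derivatives. Up to terms of lower weight, the passage between the pairs $(u_n,u_{n+1})$ and $(u_{n-1},u_n)$ is the invertible substitution $u_{n+1}=c_nu_n^{d_n}-\delta_nu_{n-1}$. So $g$ has the same weight in the two expansions,
\[
m_n=\max_{(i,j)\in\Sigma_n}(i+d_nj)=\max_{(i,j)\in\Sigma_{n-1}}(d_ni+j),
\]
and its two parts of top weight are differential polynomials related by
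\begin{equation}
\label{eq:top}
G_n^-(u_{n-1},u_n)=G_n^+\big(u_n,\;c_nu_n^{d_n}-\delta_nu_{n-1}\big).
\end{equation}
Put $\eta=\max_n m_n/(d_n+1)$, which exists by periodicity. If $\eta=0$, then $g\in K$. Suppose that $\eta>0$. Every $(i,j)\in\Sigma_n$ satisfies
\[
i+d_nj\le(d_n+1)\eta,\qquad d_{n+1}i+j\le(d_{n+1}+1)\eta .
\]
Multiply these inequalities by $d_{n+1}-1$ and $d_n-1$, add them, and divide by $d_nd_{n+1}-1$. We get
\begin{equation}
\label{eq:total}
i+j\le2\eta\qquad\text{for all $n$ and all $(i,j)\in\Sigma_n$.}
\end{equation}

\emph{Step 2: invariance under two shears.} Choose $n$ with $m_n=(d_n+1)\eta$, and write $u=u_n$, $z=u_{n+1}$, $d=d_n$, $c=c_n$ and $G=G_n^+$. Let $k$ bound the order of the derivatives that occur in $G$. We regard $G$ as a polynomial in $\mathbf z=(z,\theta z,\dots,\theta^kz)$ whose coefficients depend on $u$, and put
\[
\mathbf e=\big(cu^d,\theta(cu^d),\dots,\theta^k(cu^d)\big).
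\]
Every bidegree of $G$ satisfies $i+dj=(d+1)\eta$, so $j\ge\eta$ by \eqref{eq:total}. Thus $G$ vanishes to order at least $\eta$ at $\mathbf z=0$. In the same way, every term of $G_n^-$ has degree at least $\eta$ in $u_{n-1}$. By \eqref{eq:top}, $G$ also vanishes to order at least $\eta$ at $\mathbf z=\mathbf e$.

Let $N\ge\eta$ be the degree of $G$ in $\mathbf z$, and let $G_N$ be its homogeneous part of degree $N$. Take a partial derivative of $G$ with respect to $\mathbf z$ of order $r<2\eta-N$, and restrict it to the line $\mathbf z=\lambda\mathbf e$. We obtain a polynomial in $\lambda$ of degree at most $N-r$, with zeros of multiplicity at least $\eta-r$ at $0$ and at $1$. Since $2(\eta-r)>N-r$, it is zero. Its coefficient of $\lambda^{N-r}$ is the corresponding derivative of $G_N$ at $\mathbf e$. Hence every term in the expansion of $G_N$ in powers of $\mathbf z-\mathbf e$ has degree at least $2\eta-N$.

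It follows that the partial derivatives of $G_N$ with respect to $u,\theta u,\dots,\theta^ku$, of order less than $2\eta-N$, also vanish at $\mathbf z=\mathbf e$. Now $G_N$ is homogeneous in these variables, of degree $i_0=(d+1)\eta-dN$. One of its derivatives of order $i_0$ is therefore a nonzero element of $K[\mathbf z]$. This element cannot vanish at $\mathbf e$, because the coordinates of $\mathbf e$ are algebraically independent over $K$. Thus $i_0\ge2\eta-N$, that is,
\[
(d-1)\eta\ge(d-1)N .
\]
Since $d\ge2$, we conclude that $N=\eta$, and that $G$ is bihomogeneous of bidegree $(\eta,\eta)$.

The polynomial $G(\mathbf e+\mathbf z)$ has no terms of degree less than $\eta$ in $\mathbf z$, so it equals its top part $G(\mathbf z)$. Then $G(\mathbf z+\lambda\mathbf e)=G(\mathbf z)$ for all integers $\lambda$, and hence identically in $\lambda$. Let $f_1\partial_u+f_2\partial_z$ denote the $K$-linear derivation of $A$ that commutes with $\theta$ and sends $u$ to $f_1$ and $z$ to $f_2$. Differentiating in $\lambda$, we find that $cu^d\partial_z$ annihilates $G$.

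Since $(\eta,\eta)\in\Sigma_n$, the maximum defining $\eta$ is attained at $n+1$ as well. We repeat the argument at $n+1$ with the roles of $G^+$ and $G^-$ exchanged. It shows that $G_{n+1}^-$ has bidegree $(\eta,\eta)$. So it is the component of $g$ of this bidegree in $(u,z)$, which is $G$. It also shows that $G$ is annihilated by
\[
Y=\gamma z^{d'}\partial_u,\qquad\text{where } d'=d_{n+1},\quad \gamma=c_{n+1}/\delta_{n+1}.
\]

\emph{Step 3: brackets.} Suppose that $X=\alpha u^m\partial_z$ annihilates $G$, with $\alpha\in K^*$ and $m\ge2$. Write $(d')_j=d'(d'-1)\cdots(d'-j+1)$. Induction on $j\ge1$ gives
\[
(\operatorname{ad}X)^jY=\gamma\alpha^j\Big((d')_j\,u^{mj}z^{d'-j}\,\partial_u-jm\,(d')_{j-1}\,u^{mj-1}z^{d'-j+1}\,\partial_z\Big),
\]
where the factor $\gamma\alpha^j$ multiplies the values on $u$ and $z$. For $j=d'+1$ this is $\alpha'u^{m'}\partial_z$, with $\alpha'\in K^*$ and $m'=m(d'+1)-1>m$. It annihilates $G$, since $X$ and $Y$ do. Starting from $cu^d\partial_z$, we obtain infinitely many exponents $m$, and elements $\alpha_m\in K^*$, such that
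\[
\sum_{j=0}^k\theta^j(\alpha_mu^m)\,\frac{\partial G}{\partial(\theta^jz)}=0 .
\]
The elements $\alpha_mu^m$ are linearly independent over $K$, and $K$ contains the $\theta$-constants of $\Frac A$. So the Wronskian of any $k+1$ of them is nonzero. Therefore $G$ does not depend on $\mathbf z$, which contradicts $\eta>0$.
\end{proof}

\subsection{A dichotomy for chains}

\begin{theorem}
\label{thm:dich}
Let $K$ be a stable field and $(y_n)$ a chain over $K$. Then either the chain is algebraic over $K$, or $y_0$ and $y_1$ are differentially independent over $K$.
\end{theorem}

\begin{proof}
We may assume that the chain is centred. Evaluation $u_n\mapsto y_n$ defines a homomorphism $A\to\C((x))$ that commutes with $\tau$ and $\theta$. Suppose that it is not injective. Let $k\ge0$ be the least integer such that its kernel $\mathfrak p$ on $A_k$ is nonzero. We identify $A_{k-1}$ with its image, and put $F=\Frac A_{k-1}$ and $\mathbf y=(y_0,y_1)^T$.

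The ideal $\mathfrak p$ is prime and $\tau\mathfrak p=\mathfrak p$. By Lemma~\ref{lem:key} it is not principal, so its height is at least two. Since $\mathfrak p\cap A_{k-1}=0$, it extends to a prime ideal of the same height in $F[\theta^ku_0,\theta^ku_1]$, which must be maximal. Hence $E=F(\theta^k\mathbf y)$ is a finite extension of $F$. If $k=0$, the chain is algebraic over $K$. We show that $k\ge1$ is impossible.

Let $k\geq 1$ and $\bu=(u_0,u_1)^T$. Let $M$ be the Jacobian matrix of $\tau\bu=(u_\ell,u_{\ell+1})^T$ with respect to $\bu$. Its entries are in $A_0$, and $\det M=\delta_1\cdots\delta_\ell\in K^*$. We have
\[
\tau\theta^k\bu=M\theta^k\bu+R,\qquad R\in A_{k-1}^2 .
\]
In particular $\tau E=E$, and $\tau$ commutes with the trace from $E$ to $F$. So $S=\operatorname{Tr}_{E/F}(\theta^k\mathbf y)/[E:F]$ is an element of $F^2$ satisfying
\begin{equation}
\label{eq:S}
\tau S=MS+R .
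\end{equation}
As $M$ is invertible over $A_0$, the vectors $S$ and $\tau S$ have poles at the same primes of $A_{k-1}$. These primes are thus permuted by $\tau$, and Lemma~\ref{lem:key} gives $S\in A_{k-1}^2$. The vector $W=\theta^k\bu-S\in A_k^2$ satisfies
\[
\tau W=MW .
\]

\emph{Case $k\ge2$.} For $f\in A_0$ one has
\[
\frac{\partial(\theta^kf)}{\partial(\theta^ju_i)}=\binom kj\,\theta^{k-j}\frac{\partial f}{\partial u_i}.
\]
The matrix $M$ does not involve $\theta^{k-1}\bu$, so the Jacobian matrix of $R$ with respect to $\theta^{k-1}\bu$ is $k\,\theta M$. Let $k\Gamma$ be the Jacobian matrix of $S$ with respect to the same variables. Differentiating \eqref{eq:S} with respect to them gives
\begin{equation}
\label{eq:conn}
\tau(\Gamma)M=M\Gamma+\theta M .
\end{equation}
Put $W_1=\theta W-\Gamma W$. Then
\[
\tau W_1=(\theta M)W+M\theta W-\tau(\Gamma)MW=MW_1 .
\]
Hence $g=\det(W,W_1)$ satisfies $\tau g=(\det M)g$. But $g$ involves $\theta^{k+1}\bu$, because $W\ne0$. This contradicts Lemma~\ref{lem:key}.

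\emph{Case $k=1$.} The vector $\zeta=\theta\mathbf y-S\in E^2$ satisfies $\tau\zeta=M\zeta$. Suppose that $\zeta\ne0$. Then $\det(\zeta,W)$ is a polynomial of degree one over $E$ in the indeterminates $\theta\bu$. Its norm $g\in F[\theta\bu]$ has positive degree and satisfies $\tau g=(\det M)^{[E:F]}g$. The primes of $A_1$ at which $g$ has a zero or a pole are then permuted by $\tau$, contrary to Lemma~\ref{lem:key}. Thus $\theta\mathbf y=S$.

Consequently the polynomial ring $K[y_0,y_1]$ is preserved by $\theta$. Let $\deg$ denote the total degree in $y_0,y_1$. There is a constant $C$ such that
\begin{equation}
\label{eq:degtheta}
\deg\theta f\le\deg f+C\qquad\text{for all } f\in K[y_0,y_1].
\end{equation}
Call a finite product $\prod_ny_n^{i_n}$ \emph{reduced} if $0\le i_n<d_n$ for all $n$. Reduced products span $K[y_0,y_1]$, because \eqref{eq:chain} rewrites $y_n^{d_n}$ as a combination of products with fewer factors. For $n\ge1$ we have $\deg y_n=d_1\cdots d_{n-1}$. So distinct reduced products in the $y_n$ with $n\ge1$ have distinct degrees. The same is true for $n\le0$.

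Fix $j$, and write $\theta y_j$ as a combination of distinct reduced products $\mu$ with nonzero coefficients. Apply $\tau^r$, with $r$ so large that all the indices become positive. The shifted products are reduced and have distinct degrees. For large $r$, \eqref{eq:degtheta} therefore gives
\[
\deg\tau^r\mu\le\deg y_{j+r\ell}+C<2\deg y_{j+r\ell}.
\]
Thus $\mu$ contains no $y_n$ with $n>j$, and contains $y_j$ at most once. Letting $r\to-\infty$ excludes $n<j$. Hence
\[
\theta y_j=\alpha_jy_j+\beta_j,\qquad \alpha_j,\beta_j\in K .
\]

Now apply $\theta$ to the recurrence \eqref{eq:chain}, and express the result in the algebraically independent elements $y_{n-1},y_n$. The chain is centred, so the coefficients of $y_n^{d_n-1}$ and $y_n^{d_n}$ give
\[
d_nc_n\beta_n=0,\qquad \alpha_{n+1}c_n=\theta c_n+d_nc_n\alpha_n .
\]
It follows that $\theta\big(y_1/(c_0y_0^{d_0})\big)=0$. So $y_1$ is a complex multiple of $c_0y_0^{d_0}$. This contradicts the algebraic independence of $y_0$ and $y_1$.
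\end{proof}

\subsection{Absence of closed forms}

Theorem~\ref{thm:dich} will dispose of the steps of types (a) and (c). The next lemma deals with type (b).

\begin{lemma}
\label{lem:linear}
Let $K$ be a stable field, and let $\Lambda\subset\C((x))$ be a finite-dimensional $K$-vector space with $1\in\Lambda$ and $\tau\Lambda=\Lambda$. A chain over $K$ that is algebraic over $K(\Lambda)$ is algebraic over $K$.
\end{lemma}

\begin{proof}
Let $\Lambda^j$ be the span of the products of $j$ elements of $\Lambda$. The projective $K$-variety $X_0=\operatorname{Proj}\bigoplus_{j\ge0}\Lambda^j$ has function field $K(\Lambda)$. Let $X$ be its normalization in the finite extension $K(\Lambda)(y_0,y_1)$. The pull-back of $\mathcal O(1)$ to $X$ is ample, so it assigns a positive integer degree to each prime divisor of $X$.

The map $\tau$ induces an automorphism of $X$, semilinear over $K$, which preserves this line bundle. Therefore the polar divisors of $y_n$ and $y_{n+\ell}$ have the same degree. Along any prime divisor, the orders of the poles of the $y_n$ are then bounded, and by Lemma~\ref{lem:growth} there are no poles. Since $X$ is normal and projective, the $y_n$ are algebraic over $K$.
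\end{proof}

\begin{theorem}[Independence for one extremal]
\label{thm:one}
Let $(y_n)$ be a chain over $\C(x)$ that is not rational. Then $y_0$ and $y_1$ are differentially independent over $\CF$.

In particular, assume (H1)--(H2), and let $y$ be an anharmonic extremal of \eqref{eq:P} whose interpolant is not rational. Then the functions
\[
\frac{d^j\hat y}{dt^j},\qquad \frac{d^j}{dt^j}\,\D[\hat y],\qquad j=0,1,2,\dots,
\]
are algebraically independent over $\CF$.
\end{theorem}

\begin{proof}
Suppose that $y_0,y_1$ are not differentially independent over $\CF$. By Theorem~\ref{thm:dich} they are algebraic over $\CF$, so they belong to $\CF$. Thus the chain lies in the last field of a finite tower of steps starting at $\C(x)$. We claim that, for each step $K\subset K'$, the chain is algebraic over $K$ if it is algebraic over $K'$. Let $f$ generate the step.

For type (a), all the $\tau^nf$ are differentially algebraic over $K$. For type (c), all the $\tau^nf$ are algebraic over $K(f)$. In both cases $K'$ has differential transcendence degree at most one over $K$. So $y_0,y_1$ cannot be differentially independent over $K$, and the claim follows from Theorem~\ref{thm:dich}.

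For type (b), let $\Lambda_j$ be the $K$-span of $1$ and of the $\tau^n\theta^if$ with $n\in\Z$ and $i\le j$. The space $\Lambda_0$ is finite-dimensional by the equation for $f$. The space $\Lambda_{j+1}$ is spanned by a basis of $\Lambda_j$ together with its image under $\theta$. So every $\Lambda_j$ is finite-dimensional, and $\tau\Lambda_j=\Lambda_j$. Since $K'=\bigcup_jK(\Lambda_j)$, the claim follows from Lemma~\ref{lem:linear}.

Descending the tower, we find that the chain is algebraic over $\C(x)$. By Lemma~\ref{lem:finite}, applied to $\C(x)(y_0,y_1)$, it is rational. This proves the first assertion. For the second, take $y_n=\tau^n\hat y$ and use $\tau\hat y=\hat y-h\,\D[\hat y]$.
\end{proof}

\begin{remark}
A function holomorphic at $\omega_0$ that agrees with $y$ at infinitely many points of $[a,b]_{q,\omega}$ coincides with $\hat y$ near $\omega_0$. So an extremal as in Theorem~\ref{thm:one} cannot be obtained by sampling an analytic solution of an algebraic differential equation, whatever its order and however its coefficients depend on $q$ and $\omega$. If the potential has degree at most two, then \eqref{eq:henon} is linear and every interpolant belongs to $\CF$.
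\end{remark}

\subsection{Relations among several extremals}

A finite family of chains over $\C(x)$ is called \emph{free} if their terms of indices $0$ and $1$, taken all together, are differentially independent over $\CF$. The chains may satisfy different recurrences.

\begin{lemma}
\label{lem:poly}
Given a free family, let $B_k$ be the $\CF$-algebra generated by the derivatives of order at most $k$ of its terms, and let $B=\bigcup_kB_k$. If a chain $(y_n)$ over $\C(x)$ is algebraic over $\Frac B$, then all the $y_n$ belong to $B_0$.
\end{lemma}

\begin{proof}
Each $B_k$ is a polynomial ring over $\CF$ preserved by $\tau$. We first note that $\tau$ permutes no nonempty finite set of primes of $B$. Indeed, let $g$ be the product of such primes. Apply Lemma~\ref{lem:key} to one chain of the family, over the stable field generated by $\CF$ and the other chains. It shows that $g$ does not involve that chain. This holds for every chain of the family, so $g\in\CF$, which is absurd.

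Choose $k$ such that $E=(\Frac B_k)(y_0,y_1)$ is finite over $\Frac B_k$. Since $\tau E=E$, the finitely many primes of $B_k$ that ramify in $E$ are permuted by $\tau$. So there are none. As $\CF$ is algebraically closed in $\C((x))$, Theorem~\ref{thm:purity} gives $E=\Frac B_k$.

The set of primes at which $y_n$ or $y_{n+1}$ has a pole does not depend on $n$. It too is permuted by $\tau$, and so it is empty. Thus $y_n\in B_k$ for all $n$.

Finally, give weight $j$ to each generator of $B$ that is a $j$th derivative, and weight $0$ to $\CF$. The derivation $\theta$ raises the weight by at most one, and $\tau^{\pm1}$ preserve $B_0$ and commute with $\theta$. So $\tau^{\pm1}$ do not raise the weight, and hence they preserve it. The weight of $y_n$ is therefore periodic in $n$. Minus the weight is a valuation, and Lemma~\ref{lem:growth} gives $y_n\in B_0$.
\end{proof}

\begin{theorem}[Independence for several extremals]
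\label{thm:several}
A finite family of non-rational chains over $\C(x)$ fails to be free if and only if two of its members, $(y_n)$ and $(z_n)$, satisfy $z_r=\alpha y_0+\beta$ for some $r\in\Z$ and $\alpha,\beta\in\C(x)$.

In particular, let $\hat y_1,\dots,\hat y_m$ be non-rational interpolants of anharmonic extremals of problems \eqref{eq:P} satisfying (H1)--(H2), with the same $q$ and $\omega$. The weights, potentials and intervals may differ. Then the functions
\[
\frac{d^j\hat y_i}{dt^j},\qquad \frac{d^j}{dt^j}\,\D[\hat y_i],\qquad 1\le i\le m,\quad j\ge0,
\]
are algebraically dependent over $\CF$ if and only if
\[
\hat y_{i'}\circ\sigma^r=\alpha\,\hat y_i+\beta
\]
for some $i\ne i'$, $r\in\Z$ and $\alpha,\beta\in\C(t)$.
\end{theorem}

\begin{proof}
The second assertion is a special case of the first. A relation $z_r=\alpha y_0+\beta$ prevents freeness, because $z_r\in\C(x)[z_0,z_1]$.

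Conversely, take a minimal subfamily that is not free. By Theorem~\ref{thm:one} it has at least two members, say $(y_n)$ and $(z_n)$. By Theorem~\ref{thm:dich}, each member is algebraic over the stable field generated by $\CF$ and the other members. By minimality and Lemma~\ref{lem:poly}, its terms are polynomials over $\CF$ in the terms of the other members. Let $K$ be the stable field generated by $\CF$ and the members other than $(y_n)$ and $(z_n)$. Then
\[
K[y_0,y_1]=K[z_0,z_1],
\]
and by minimality this is a polynomial ring in two variables.

The automorphism $\tau$ of this ring preserves $K$, so it acts on the tree of Theorem~\ref{thm:tree}. The path
\[
\cdots\supset\langle1,y_n\rangle\subset\langle1,y_n,y_{n+1}\rangle\supset\langle1,y_{n+1}\rangle\subset\cdots
\]
never turns back, because all $d_n\ge2$. It is therefore a line, and $\tau$ translates it in the direction of increasing $n$. The same is true of the path defined by $(z_n)$. An automorphism of a tree translates at most one line nontrivially (see \cite[Chapter I, \S6.4]{Serre}). So the two lines coincide, with the same orientation and the same period $\ell$. After shifting the indices of $(z_n)$, we have
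\[
z_n=\alpha_ny_n+\beta_n,\qquad \alpha_n\in K^*,\quad\beta_n\in K,\quad \tau\alpha_n=\alpha_{n+\ell}.
\]

It remains to show that the coefficients are rational. We may assume that both chains are centred, since centring only adds rational functions. Denote the data of $(z_n)$ by $\tilde\delta_n,\tilde P_n,\tilde c_n$. Its recurrence becomes
\[
\alpha_{n+1}\big(P_n(y_n)-\delta_ny_{n-1}\big)+\beta_{n+1}+\tilde\delta_n(\alpha_{n-1}y_{n-1}+\beta_{n-1})=\tilde P_n(\alpha_ny_n+\beta_n).
\]
Thus $\tilde P_n$ has degree $d_n$. Comparing the coefficients of $y_n^{d_n-1}$, $y_n^{d_n}$ and $y_{n-1}$, we obtain
\begin{equation}
\label{eq:coeff}
\beta_n=0,\qquad c_n\alpha_{n+1}=\tilde c_n\alpha_n^{d_n},\qquad \delta_n\alpha_{n+1}=\tilde\delta_n\alpha_{n-1}.
\end{equation}
Modulo $\C(x)^*$, these relations give $\alpha_n\equiv\alpha_{n+2}\equiv\alpha_n^{d_nd_{n+1}}$. So $\alpha_n$ is algebraic over $\C(x)$. The finite extension $\C(x)(\alpha_0,\alpha_1)$ contains all the $\alpha_n$, and hence is preserved by $\tau^{\pm1}$. By Lemma~\ref{lem:finite} it equals $\C(x)$.
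\end{proof}

\section{Illustrative examples and applications}
\label{sec:ex}

The first example is the penalized problem of \cite{MM} with a quartic potential in place of the linear one. With the linear potential, the solution found in \cite{MM} is a quadratic polynomial.

\begin{example}
\label{ex:quartic}
Let $0\le\omega_0\le1$ and $\gamma,\nu>0$. Consider, with both end-points free,
\begin{equation}
\label{eq:quartic}
\int_0^1\Big(\tfrac12\big(\D[y](t)\big)^2+\tfrac14\,y(\sigma(t))^4+\tfrac\gamma2\big(y(1)-1\big)^2+\tfrac\nu2\,y(0)^2\Big)\,d_{q,\omega}t\longrightarrow\min .
\end{equation}
We first check that a minimizer exists. Consider the functions on $[0,1]_{q,\omega}$ that are continuous at $\omega_0$ and for which $y(0)^2+\int_0^1(\D[y])^2d_{q,\omega}t$ is finite. This expression is the square of a Hilbert norm, which controls $\sup|y|$ by the Cauchy--Schwarz inequality. On this space the functional is continuous, strictly convex and coercive. So it has a unique minimizer $y$, and \eqref{eq:EL} holds as in Remark~\ref{rem:EL}.

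For $t\ne\omega_0$, use the variation $\chi_t$ that equals $1$ to the right of the gap between $t$ and $\sigma(t)$, and $0$ to its left. It gives
\[
\D[y](t)=-\gamma\big(y(1)-1\big)-\int_0^1y(\sigma(s))^3\,\chi_t(\sigma(s))\,d_{q,\omega}s .
\]
The right-hand side has a limit as $t\to\omega_0$. Thus $y$ is an extremal, and its entire interpolant $\hat y$ is a global minimizer in $\mathcal Y^1$.

If $\hat y$ were rational, it would vanish by Proposition~\ref{prop:rational}. But a small positive constant gives a lower value of \eqref{eq:quartic} than zero does. Hence Theorem~\ref{thm:one} applies: for all the values of $q,\omega,\gamma,\nu$ allowed here, the minimizer has no closed form.

The equation is $\D^2[\hat y]=(\tau\hat y)^3$. Its chains are centred, with $\delta_n=q$, $d_n=3$ and $c_{n+r}=q^{2r}c_n$. If two nonzero interpolants satisfy $\tau^r\hat y_2=\alpha\hat y_1+\beta$, then \eqref{eq:coeff} gives $\beta=0$ and $\tau^2\alpha=\alpha$. So $\alpha$ is constant, and \eqref{eq:coeff} also gives $q^{2r}\alpha^2=1$. By Theorem~\ref{thm:several}, the minimizers for finitely many pairs $(\gamma,\nu)$ are differentially independent over $\CF$, unless two of them are related by the symmetry $\hat y_1(x)=\pm q^r\hat y_2(q^rx)$.
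\end{example}

\begin{example}
\label{ex:adjust}
Let $r>1$, $\alpha>0$, $T>0$, and let $p\ge1$ be an integer. Consider the adjustment model
\[
\int_0^T E(1-r,t)\Big(\alpha\big(y(\sigma(t))-\bar y(\sigma(t))\big)^{2p}+\big(\D[y](t)\big)^2\Big)\,d_{q,\omega}t\longrightarrow\min,
\]
where $E(z,t)=\prod_{k\ge0}(1+zq^kh)$. The model of \cite{MM} is the case $p=1$. Here $\kappa=1-(r-1)h$, which we assume to be positive on $I$. Let the target $\bar y$ be a polynomial of degree one or two. The Euler--Lagrange equation and the natural boundary conditions are
\begin{equation}
\label{eq:adjust}
\D^2[y]-(r-1)\D[y]=p\alpha\kappa\,\big((y-\bar y)\circ\sigma\big)^{2p-1},\qquad \D[y](0)=\D[y](T)=0 .
\end{equation}
The first-order term is printed with the opposite sign in \cite{MM}. The sign above follows from $\D[E(z,\cdot)]=zE(z,\cdot)\circ\sigma$.

No interpolant $\hat y$ satisfying \eqref{eq:adjust} is rational. Indeed, \eqref{eq:henon} now has polynomial coefficients. If a rational $\hat y$ had poles, a pole $x=c$ of largest modulus would give $\tau^2\hat y$ a pole at $c/q^2$, where the other terms are regular. So $\hat y$ would be a polynomial. It cannot be constant, because $\bar y$ is not. The polynomial $\D[\hat y]$ has two zeros, so $n=\deg\hat y\ge3$. The two sides of \eqref{eq:adjust} then have degrees $n-1$ and $1+(2p-1)n$, a contradiction.

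For $p\ge2$, Theorem~\ref{thm:one} shows that $\hat y$ has no closed form. For $p=1$ the equation is linear, so $\hat y\in\CF$ by definition. In this case Theorem~\ref{thm:ADH}, due to \cite{ADH}, shows that $\hat y$ satisfies no algebraic differential equation. Thus, for these targets, the solution asked for in \cite{MM} cannot be expressed by elementary, elliptic, classical hypergeometric or other differentially algebraic functions.
\end{example}

The next example shows that Theorem~\ref{thm:one} does not extend to all polynomial Lagrangians that are quadratic in the velocity.

\begin{example}
\label{ex:mixed}
Let $q=1/2$ and $\omega=0$, and write $u=y(t/2)$ and $v=\D[y](t)$. The Lagrangian
\[
\tfrac12\big(v-\tfrac12u^2\big)^2=\tfrac12v^2+\tfrac18u^4-\tfrac12u^2v
\]
differs from an anharmonic Lagrangian of the form \eqref{eq:P} only by a mixed term. For $y(t)=(e^t-1)/t$ we have
\[
v=\frac{2(e^{t/2}-1)^2}{t^2}=\tfrac12u^2 .
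\]
So this non-rational elementary function is a global minimizer on $[0,1]$ with free end-points.
\end{example}

We finish with an application to complex dynamics. A \emph{H\'enon map} is a composition $H=H_\ell\circ\dots\circ H_1$ of maps
\[
H_n(u,z)=\big(z,\;P_n(z)-\delta_nu\big),\qquad \delta_n\in\C^*,\quad P_n\in\C[z],\quad\deg P_n\ge2 .
\]
Every polynomial automorphism of $\C^2$ that is not conjugate to an affine or triangular map is conjugate to a H\'enon map \cite{FM}. The stable and unstable manifolds of a saddle fixed point have parametrizations of the kind considered below \cite{BS}.

\begin{corollary}
\label{cor:henon}
Let $H$ be a H\'enon map, and let $\Phi=(y_0,y_1):\C\to\C^2$ be a nonconstant holomorphic map with $\Phi(\lambda x)=H(\Phi(x))$, where $0<|\lambda|\ne1$. Then $y_0$, $y_1$ and all their derivatives are algebraically independent over $\C(x)$. In particular, if a piece of the curve $\Phi(\C)$ is written as a graph $y_1=\varphi(y_0)$, then $\varphi$ satisfies no algebraic differential equation.
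\end{corollary}

\begin{proof}
Take $q=\lambda$ and extend $P_n,\delta_n$ periodically. Then $y_0,y_1$ generate a chain with coefficients in $\C$. If it were rational, the $y_n$ would be polynomials of periodic degree. Lemma~\ref{lem:growth}, applied to $-\deg$, would make them constant. So Theorem~\ref{thm:one} gives the first assertion.

For the second, $\varphi^{(j)}(y_0)$ equals $y_1^{(j)}/(y_0')^j$ plus a rational expression in derivatives of $y_0$ and lower derivatives of $y_1$. Hence $y_0,\varphi(y_0),\varphi'(y_0),\dots$ are algebraically independent.
\end{proof}

\section{Conclusions}
\label{sec:con}

For the scalar problems \eqref{eq:P} under (H1)--(H2), an anharmonic extremal has a closed form, in the sense of Definition~\ref{def:closed}, exactly when its interpolant is rational. Each Euler--Lagrange equation has only finitely many such solutions. A dependence among the remaining extremals and their derivatives can occur only when two of them are affinely related. These statements need no arithmetic assumption on $q$ and no genericity of the coefficients.

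We have not treated problems with several coupled state variables. Nor have we treated Lagrangians with mixed terms, for which Example~\ref{ex:mixed} shows that a classification must have further exceptions. Finally, our theorems concern functions, and they leave open the arithmetic nature of individual values such as the optimal end-points $y(a)$ and $y(b)$.

\end{document}
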